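# A Short Convergence Proof for Online Stochastic Difference-of-convex Optimization with Time-varying Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Ye, Cui and Wang (2025): with probability one, every accumulation point of their online stochastic proximal difference-of-convex (DC) algorithm is critical. The sampled components are convex and uniformly Lipschitz, in the variable and in the data, on a neighborhood of the feasible set. The objective is bounded below, the proximal parameters are bounded away from zero and infinity, and the data distributions converge with finite path length in the Wasserstein-1 distance. The proof estimates function values only. It rests on one $O(p/n)$ bound for the sampling error minus a quadratic, where $p$ is the dimension and $n$ is the sample size, and we prove this bound from scratch. The argument also weakens the sample size requirement: it suffices that the reciprocals of the sample sizes be summable.

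## 1. Introduction

We study the stochastic program

$$
\underset{x\in C}{\text{minimize}}\;\; f(x)\triangleq \underbrace{\mathbb E_{\xi\sim P_\xi}[G(x,\xi)]}_{\triangleq\, g(x)}-\underbrace{\mathbb E_{\zeta\sim P_\zeta}[H(x,\zeta)]}_{\triangleq\, h(x)},
\tag{1}
$$

where $C\subseteq\mathbb R^p$ is closed and convex, and $G$ and $H$ are convex in $x$ but possibly nonsmooth.

The proximal DC algorithm (DCA) replaces $h$ by an affine minorant, adds a quadratic term, and minimizes the resulting convex model. With exact data, its analysis takes a few lines. Each step lowers $f$ by at least the decrease of the model. The model decreases therefore tend to zero, and this forces accumulation points to be critical.

Ye et al. (2025) consider an online version. At time $t$, it builds sample average approximations (SAAs) of $g$ and $h$ from $N_{g,t}$ and $N_{h,t}$ fresh samples, drawn from distributions that drift with $t$. Any subgradient of the sampled $h$ may be used. Their main result, Theorem 4.10, gives almost sure criticality of accumulation points when

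$$
\sum_{t\ge0}\big(N_{g,t}^{-\alpha_g}+N_{h,t}^{-\alpha_h}\big)<\infty
\quad\text{for some }\alpha_g\in(0,1/2),\ \alpha_h\in(0,1).
\tag{2}
$$

Its proof passes through ten auxiliary statements. Most of them serve three separate estimates: a uniform SAA bound for $g$, a second-moment bound for the set-valued SAA error of $\partial h$, and a law of large numbers for the passage to the limit.

In this paper, we replace all three by one estimate. We apply the deterministic descent inequality to the *sampled* objective, which eliminates the selected subgradient. What remains is an error in function values, and the proximal term leaves a quadratic to offset it. The offset error is summable, and it also controls the passage to the limit.

The contributions are as follows.

- For uniformly $L$-Lipschitz random functions, we bound the expected SAA error with quadratic offset $\kappa$ by $\pi pL^2/(\kappa n)$ (Lemma 3.1). The proof uses Jensen's inequality, symmetry, and completion of a square. It needs no covering numbers, concentration inequalities, or set-valued expectations.

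- From this lemma and one descent inequality, we derive the convergence theorem (Theorem 4.5). We keep the conditions on the functions, distributions, and proximal parameters used in the original proof (see Remark 3), and relax (2) to $\sum_t(N_{g,t}^{-1}+N_{h,t}^{-1})<\infty$. Thus $N_{g,t}\sim t^\gamma$ is admissible for every $\gamma>1$, whereas (2) needs $\gamma>2$.

- As a by-product, for convex $L$-Lipschitz random functions on an open convex set, the mean squared SAA error of the subdifferential at a fixed point is at most $4\pi pL^2/n$ (Corollary 3.2). The convergence proof does not use this fact.

### 1.1. Related Literature

**Non-asymptotic analysis of SAAs.** Bounding an empirical process by a quadratic plus a random remainder is a classical device; see Lemma 4.1 of Kim and Pollard (1990). Liang et al. (2015) develop Rademacher complexities with quadratic offsets. The replacement step in our Lemma 3.1 is not new. It is the argument behind the vector-contraction inequality of Maurer (2016), who extends the proof by Meir and Zhang (2003) of the scalar contraction inequality (Ledoux and Talagrand, 1991). We reproduce it in full, with a quadratic offset that makes the final Gaussian supremum explicit.

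For subdifferentials, the pointwise order $n^{-1/2}$ agrees with the central limit theorem for random sets (Weil, 1982). Ye et al. (2025) obtain the mean squared rate $n^{-2\alpha}$ for each $\alpha<1/2$. Tian and Royset (2025) show that the corresponding uniform law can fail even for convex functions.

**Stochastic and online DC optimization.** Le Thi et al. (2022) treat two nonsmooth components by aggregating past samples. Le Thi et al. (2024) introduce the online scheme for a fixed distribution and a compact feasible set, assuming a measurable subgradient selector. They obtain the condition $\sum_tN_t^{-1}<\infty$ when $g$ is known exactly. When $g$ is sampled, their exponent depends on a Rademacher bound. Ye et al. (2025) remove the selector and allow drift, and theirs is the only earlier proof at this generality that we know of. Chayti and Jaggi (2026) achieve constant batch sizes with a momentum method when the sampled part of $h$ is smooth.

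**Model decrease as a measure of criticality.** The deterministic descent argument goes back to Pham Dinh and Le Thi (1997). Abbaszadehpeivasti et al. (2024) and Rotaru et al. (2024) measure the progress of nonsmooth DCA by the decrease of its convex model. We use the same quantity for the sampled proximal model.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb H$ is the Hausdorff distance. The indicator function of a convex set $S$ is $i_S$, and its normal cone is $\mathcal N_S$. For a function $r$ that is convex on $S$ and a point $x^*\in S$, the inclusion $y\in\partial(r+i_S)(x^*)$ means

$$
y^\top(x-x^*)\le r(x)-r(x^*)\quad\text{for all }x\in S.
$$

If $r$ is finite and convex on an open convex set $D\supseteq C$, then at points of $C$ we have $\partial(r+i_D)=\partial r$ and $\partial(r+i_C)=\partial r+\mathcal N_C$ (Rockafellar, 1970, Theorem 23.8).

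A point $x^*\in C$ is a *DC critical point* of (1) if

$$
0\in\partial g(x^*)-\partial h(x^*)+\mathcal N_C(x^*).
$$

For $C=\mathbb R^p$, this reads $\partial g(x^*)\cap\partial h(x^*)\ne\emptyset$.

The data lie in a metric space $\Omega$, and all distributions have finite first moments. The Wasserstein-1 distance $W_1(P,Q)$ is the supremum of $\mathbb E_P\phi-\mathbb E_Q\phi$ over all 1-Lipschitz functions $\phi:\Omega\to\mathbb R$.

## 3. The Convergence Rate for the SAA Error with a Quadratic Offset

Fix a set $D\subseteq\mathbb R^p$ and a constant $\kappa>0$. For a function $Z:D\to\mathbb R$ and a point $a\in D$, define

$$
\mathcal E_\kappa(Z,a)\triangleq\sup_{x\in D}\big\{|Z(x)-Z(a)|-\kappa\|x-a\|^2\big\}\ \ge 0.
$$

The following lemma is the only sampling estimate that we need. All proofs are given in the appendix.

**Lemma 3.1.** *Let $\psi(x,\omega)$ be integrable in $\omega$ for each $x\in D$, and $L$-Lipschitz in $x\in D$ for almost every $\omega$. Let $\omega^1,\dots,\omega^n$ be i.i.d. copies of $\omega$, and set*

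$$
Z_n(x)\triangleq\frac1n\sum_{i=1}^n\psi(x,\omega^i)-\mathbb E\,\psi(x,\omega).
$$

*Then, for every $a\in D$,*

$$
\mathbb E\,\mathcal E_\kappa(Z_n,a)\le\frac{\pi pL^2}{\kappa n}.
$$

**Remark 1.** The lemma requires neither convexity nor boundedness of $D$. The idea is to replace each centered summand by a Gaussian linear function, which can only increase the expected one-sided supremum. A linear function with slope of order $n^{-1/2}$, minus a fixed quadratic, has a maximum of order $n^{-1}$.

Applying the lemma to directional derivatives improves the rate in Theorem 3.5 of Ye et al. (2025) from $n^{-2\alpha}$, $\alpha<1/2$, to $n^{-1}$.

**Corollary 3.2.** *Let $\varphi(\cdot,\omega)$ be convex and $L$-Lipschitz on an open convex set $U$, with $\varphi(x,\cdot)$ integrable for each $x\in U$. Put $\Phi=\mathbb E\,\varphi(\cdot,\omega)$ and $\Phi_n=\frac1n\sum_{i=1}^n\varphi(\cdot,\omega^i)$ for i.i.d. samples $\omega^i$. Then, for every $x\in U$,*

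$$
\mathbb E\,\mathbb H\big(\partial\Phi_n(x),\partial\Phi(x)\big)^2\le\frac{4\pi pL^2}{n}.
$$

## 4. The Algorithm and Convergence

Let $P_{\xi,t}$ and $P_{\zeta,t}$ be the data distributions at time $t$. The functions $G$ and $H$ are convex in $x$ and Borel measurable in the data. Below, "almost every" refers to each of $P_\xi,P_\zeta,P_{\xi,t},P_{\zeta,t}$.

**Assumption 4.1.** (Functions) There is a convex set $D$ with $C\subseteq D\subseteq\mathbb R^p$ such that:

1. $C$ is nonempty, closed, and convex, and $f\ge\check f>-\infty$ on $C$.
2. For almost every $\xi$ and $\zeta$, the functions $G(\cdot,\xi)$ and $H(\cdot,\zeta)$ are Lipschitz on $D$ with constants $L_g$ and $L_h$.
3. For every $x\in D$, the functions $G(x,\cdot)$ and $H(x,\cdot)$ are Lipschitz on $\Omega$ with constants $L_\xi$ and $L_\zeta$.

### 4.1. The Algorithmic Framework

Write $g_t=\mathbb E_{P_{\xi,t}}G(\cdot,\xi)$, $h_t=\mathbb E_{P_{\zeta,t}}H(\cdot,\zeta)$, and $f_t=g_t-h_t$.

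---

**Algorithm 1** Online stochastic proximal DCA (Ye et al., 2025)

Start from $x_0\in C$. For $t=0,1,2,\dots$:

1. Choose $\mu_t>0$ and sample sizes $N_{g,t},N_{h,t}\ge1$.
2. Draw $N_{g,t}$ samples from $P_{\xi,t}$ and $N_{h,t}$ samples from $P_{\zeta,t}$. Let $\bar g_t$ and $\bar h_t$ be the corresponding sample averages of $G$ and $H$.
3. Pick any $\bar y_t\in\partial\bar h_t(x_t)$.
4. Set $x_{t+1}=x_t+\bar d_t$, where $\bar d_t$ minimizes, subject to $x_t+d\in C$, the model
$$
\bar M_t(d)\triangleq\bar g_t(x_t+d)-\bar h_t(x_t)-\bar y_t^\top d+\frac{\mu_t}2\|d\|^2.
$$

---

Let $\mathcal F_t$ denote the history before the samples of time $t$ are drawn, so that $x_t,\mu_t,N_{g,t},N_{h,t}$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, each batch is i.i.d. from its distribution.

**Remark 2.** The two batches may depend on each other. The choice of $\bar y_t$ may depend on both batches in any way that leaves the iterates measurable. No subgradient selector for individual samples is assumed.

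### 4.2. Convergence Analysis

We track the model decrease and the sampling error,

$$
\Gamma_t\triangleq\bar M_t(0)-\bar M_t(\bar d_t)\ge0,
\qquad
\varepsilon_t\triangleq\mathcal E_\kappa(\bar g_t-g_t,x_t)+\mathcal E_\kappa(\bar h_t-h_t,x_t)\ge0.
$$

The drift is measured by

$$
\begin{aligned}
\nu_t&\triangleq L_\xi W_1(P_{\xi,t+1},P_{\xi,t})+L_\zeta W_1(P_{\zeta,t+1},P_{\zeta,t}),\\
\eta_t&\triangleq L_\xi W_1(P_{\xi,t},P_\xi)+L_\zeta W_1(P_{\zeta,t},P_\zeta).
\end{aligned}
$$

Assumption 4.1 and the definition of $W_1$ give

$$
|f_{t+1}-f_t|\le\nu_t
\qquad\text{and}\qquad
|g_t-g|+|h_t-h|\le\eta_t
\qquad\text{on }D.
\tag{3}
$$

The descent property holds pathwise, without taking expectations.

**Lemma 4.2.** *(Descent) Under Assumption 4.1, if $\mu_t\ge4\kappa$, then*

$$
f_{t+1}(x_{t+1})\le f_t(x_t)-\Gamma_t+\varepsilon_t+\nu_t.
$$

Two further assumptions are needed to sum this inequality and pass to the limit.

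**Assumption 4.3.** (Distributions) We have $W_1(P_{\xi,t},P_\xi)\to0$ and $W_1(P_{\zeta,t},P_\zeta)\to0$, and

$$
\sum_{t\ge0}\big[W_1(P_{\xi,t+1},P_{\xi,t})+W_1(P_{\zeta,t+1},P_{\zeta,t})\big]<\infty.
$$

**Assumption 4.4.** (Parameters) With probability one:

(a) $\check\mu\le\mu_t\le\hat\mu$ for all $t$, where $0<\check\mu\le\hat\mu$ are constants.

(b) $\sum_{t\ge0}\big(N_{g,t}^{-1}+N_{h,t}^{-1}\big)<\infty$.

(c) $\|\bar y_t\|\le L_h$ for all $t$. This follows from Assumption 4.1 when $D$ is open.

We can now state the main result.

**Theorem 4.5.** *Under Assumptions 4.1, 4.3 and 4.4, with probability one, every accumulation point $x^*$ of the sequence $\{x_t\}$ generated by Algorithm 1 satisfies*

$$
\partial(g+i_C)(x^*)\cap\partial(h+i_D)(x^*)\neq\emptyset.
\tag{4}
$$

*In particular, if $D$ is open, then with probability one every accumulation point is a DC critical point of (1).*

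Since (2) implies Assumption 4.4(b), this contains Theorem 4.10 of Ye et al. (2025), with the boundary conventions explained next.

**Remark 3.** Ye et al. (2025) state the Lipschitz conditions over $C$ and omit the normal cone from their definition of criticality. Their proof (Appendix B.6), however, carries a normal vector, bounds $\bar y_t$ by Lipschitz continuity, and uses the Lipschitz conditions on a full ball around the accumulation point. It therefore concerns the case of an open $D$. For $C=\mathbb R^p$, there is no distinction.

Theorem 4.5 also allows $D=C$, in which case the subdifferential of $h$ is taken relative to $C$. This qualification cannot be dropped. Take $C=\Omega=[0,1]$, $G(x,\xi)=-x/2$, $H(x,0)=0$, and $H(x,\zeta)=\max\{-x,0\}$ for $\zeta>0$. Let $P_{\zeta,t}$ and $P_\zeta$ be the point masses at $2^{-t}$ and $0$. The assumptions on the functions and distributions hold with $D=C$. Starting from $x_0=0$, the choice $\bar y_t=-1$ gives $x_t=0$ for all $t$. Yet $\partial g(0)-\partial h(0)+\mathcal N_C(0)=(-\infty,-1/2]$.

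**Remark 4.** The sample sizes may be random, so the theorem applies to any adaptive rule that enforces Assumption 4.4(b) almost surely. Verifying summability for a particular rule, as in Theorem 5.3 of Ye et al. (2025), is a separate question that we do not revisit.

## 5. Conclusion

Under Lipschitz and drift conditions, the convergence of online stochastic proximal DCA follows from the deterministic argument and one sampling estimate. Comparing function values removes the need to analyze random subdifferentials. Offsetting the error by a quadratic gives the rate $1/n$ for both DC components, so summability of the reciprocal sample sizes suffices.

## A. Convergence Rate for the SAA Error with a Quadratic Offset

### A.1. Proof of Lemma 3.1

*Proof.* By translating and subtracting $\psi(a,\omega)$, we may assume that $a=0$ and $\psi(0,\cdot)=0$. Since $Z_n$ is continuous, $\mathcal E_\kappa(Z_n,0)$ is an increasing limit of maxima over fixed finite subsets of $D$ containing $0$. It is therefore measurable, and by monotone convergence we may assume that $D$ is finite. All maxima below are over $D$.

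Let $w\sim N(0,2\pi L^2I_p)$, so that $\mathbb E|w^\top v|=2L\|v\|$ for every $v\in\mathbb R^p$. Following Maurer (2016), we first show that for every function $A:D\to\mathbb R$,

$$
\mathbb E\max_x\{A(x)+\psi(x,\omega)-\mathbb E\psi(x,\omega)\}\le\mathbb E\max_x\{A(x)+w^\top x\}.
\tag{5}
$$

Let $\omega'$ be an independent copy of $\omega$, and put $S(x)=\psi(x,\omega)-\psi(x,\omega')$. By Jensen's inequality, the left side of (5) is at most $\mathbb E\max_x\{A(x)+S(x)\}$. The function $S$ is $2L$-Lipschitz and has the same law as $-S$. Hence

$$
\begin{aligned}
2\,\mathbb E\max_x\{A(x)+S(x)\}
&=\mathbb E\max_{x,z}\{A(x)+A(z)+S(x)-S(z)\}\\
&\le\max_{x,z}\{A(x)+A(z)+2L\|x-z\|\}\\
&\le\mathbb E\max_{x,z}\{A(x)+A(z)+|w^\top(x-z)|\}\\
&=2\,\mathbb E\max_x\{A(x)+w^\top x\}.
\end{aligned}
$$

In the last step, exchanging $x$ and $z$ removes the absolute value, the maximum splits in two, and $-w$ has the same law as $w$. This proves (5).

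Let $w_1,\dots,w_n$ be independent copies of $w$, independent of the samples, and let $W=\sum_iw_i$. Apply (5) to each of the $n$ centered summands of $nZ_n$ in turn, conditioning on all the other variables and collecting the other terms in $A$. This replaces the $i$-th summand by $w_i^\top x$. Completing the square then gives

$$
\mathbb E\max_x\{nZ_n(x)-n\kappa\|x\|^2\}
\le\mathbb E\max_x\{W^\top x-n\kappa\|x\|^2\}
\le\frac{\mathbb E\|W\|^2}{4n\kappa}
=\frac{\pi pL^2}{2\kappa}.
$$

The same bound holds for $-Z_n$. Both maxima are nonnegative because $0\in D$, so their sum is at least $n\,\mathcal E_\kappa(Z_n,0)$. $\square$

### A.2. Proof of Corollary 3.2

*Proof.* Let $\psi(u,\omega)$ be the directional derivative of $\varphi(\cdot,\omega)$ at $x$ along $u\in\mathbb R^p$. It is $L$-Lipschitz and positively homogeneous in $u$. By dominated convergence, $Z_n(u)=\Phi_n'(x;u)-\Phi'(x;u)$.

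The directional derivative of a convex function at an interior point of its domain is the support function of its subdifferential (Rockafellar, 1970, Theorem 23.4). The Hausdorff distance between nonempty compact convex sets is the largest absolute difference of their support functions on the unit sphere (Castaing and Valadier, 1977, Theorem II-18). Thus $\Delta\triangleq\mathbb H(\partial\Phi_n(x),\partial\Phi(x))$ equals $\max_{\|u\|=1}|Z_n(u)|$. With $D=\mathbb R^p$, homogeneity gives

$$
\mathcal E_{1/4}(Z_n,0)=\sup_{s\ge0}\{s\Delta-s^2/4\}=\Delta^2,
$$

and Lemma 3.1 applies. $\square$

## B. Convergence Analysis

### B.1. Proof of Lemma 4.2

*Proof.* Put $\bar f_t=\bar g_t-\bar h_t$, so that $\bar M_t(0)=\bar f_t(x_t)$. The subgradient inequality for $\bar y_t$ gives

$$
\bar f_t(x_{t+1})\le\bar M_t(\bar d_t)-\frac{\mu_t}2\|\bar d_t\|^2=\bar f_t(x_t)-\Gamma_t-\frac{\mu_t}2\|\bar d_t\|^2.
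$$

By the definition of $\varepsilon_t$,

$$
f_t(x_{t+1})-f_t(x_t)\le\bar f_t(x_{t+1})-\bar f_t(x_t)+2\kappa\|\bar d_t\|^2+\varepsilon_t.
$$

Since $2\kappa\le\mu_t/2$, the right side is at most $-\Gamma_t+\varepsilon_t$. Finally, $f_{t+1}(x_{t+1})\le f_t(x_{t+1})+\nu_t$ by (3). $\square$

### B.2. Proof of Theorem 4.5

*Proof.* Take $\kappa=\check\mu/4$. Assumption 4.3 gives $\eta_t\to0$ and $\sum_t\nu_t<\infty$.

**Step 1: the sampling errors are summable.** Lemma 3.1, applied to each batch conditionally on $\mathcal F_t$, yields

$$
\mathbb E[\varepsilon_t\mid\mathcal F_t]\le b_t\triangleq\frac{\pi p}{\kappa}\Big(\frac{L_g^2}{N_{g,t}}+\frac{L_h^2}{N_{h,t}}\Big),
$$

and $\sum_tb_t<\infty$ almost surely. We use a standard truncation, as in Robbins and Siegmund (1971). For a positive integer $m$, the indicator $I_t=\mathbf 1\{b_0+\dots+b_t\le m\}$ is $\mathcal F_t$-measurable, so

$$
\mathbb E\sum_tI_t\varepsilon_t\le\mathbb E\sum_tI_tb_t\le m.
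$$

On the event $\{\sum_tb_t\le m\}$, every $I_t$ equals one. Taking the union over $m$ shows that $\sum_t\varepsilon_t<\infty$ almost surely. Fix a sample path on which this and Assumption 4.4 hold. The rest of the proof is deterministic.

**Step 2: the model decreases tend to zero.** By (3), $f_T(x_T)\ge\check f-\eta_T$. Summing Lemma 4.2 over $t<T$ and letting $T\to\infty$ gives

$$
\sum_{t\ge0}\Gamma_t\le f_0(x_0)-\check f+\sum_{t\ge0}(\varepsilon_t+\nu_t)<\infty.
$$

Hence $\Gamma_t$, $\varepsilon_t$, and $\eta_t$ all tend to zero.

**Step 3: passage to the limit.** The subgradient inequality for $\bar y_t$ and the bound $\bar M_t(x-x_t)\ge\bar M_t(0)-\Gamma_t$ give, respectively,

$$
\begin{aligned}
\bar y_t^\top(x-x_t)&\le\bar h_t(x)-\bar h_t(x_t) &&(x\in D),\\
\bar y_t^\top(x-x_t)&\le\bar g_t(x)-\bar g_t(x_t)+\tfrac{\hat\mu}2\|x-x_t\|^2+\Gamma_t &&(x\in C).
\end{aligned}
$$

By (3) and the definition of $\varepsilon_t$, these inequalities remain valid with $h$ and $g$ in place of $\bar h_t$ and $\bar g_t$, provided we add $\kappa\|x-x_t\|^2+\varepsilon_t+2\eta_t$ to their right sides.

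Let $x^*\in C$ be any accumulation point. Since $\{\bar y_t\}$ is bounded, there is a subsequence along which $x_t\to x^*$ and $\bar y_t\to y$. Put $K=\kappa+\hat\mu/2$. Taking limits, we obtain for both $(r,S)=(h,D)$ and $(r,S)=(g,C)$ that

$$
y^\top(x-x^*)\le r(x)-r(x^*)+K\|x-x^*\|^2\qquad\text{for all }x\in S.
$$

Apply this at $x^*+s(x-x^*)$ with $s\in(0,1]$, use the convexity of $r$, and divide by $s$. The result is the same inequality with $sK$ in place of $K$. Letting $s\downarrow0$ shows that $y\in\partial(r+i_S)(x^*)$ in both cases, which is (4).

If $D$ is open, then $y\in\partial h(x^*)$ and $y\in\partial g(x^*)+\mathcal N_C(x^*)$, so $x^*$ is a DC critical point. $\square$
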